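# When Do Anonymous Triplets Reveal Item Features? A Dichotomy for the Odd-One-Out Task

Claude

*Autonomous unpublished manuscript*

***Abstract*—In cognitive modeling and in recommendation, item features are often learned from anonymous selections among three items. We ask when such features contain everything needed to predict behavior on larger baskets. Each participant follows a deterministic selection rule, which may depend on the context in any way, and the population is an arbitrary mixture of participants. Basket items are drawn independently from a known distribution. The answer is governed by one condition on four items, which we call transitivity. It holds for all rankings and all binary taxonomies. Under this condition, $n\cdot\mathrm{poly}(K/\varepsilon)$ triplets on $n$ items yield, in polynomial time, features of dimension $\mathrm{poly}(K/\varepsilon)$. Any specified response to $K$ items that is determined by a participant's triplet selections can then be learned to mean squared error $\varepsilon$ from $\mathrm{poly}(K/\varepsilon)$ baskets, independently of $n$. The guarantee tolerates an inverse-polynomial rate of violations. Conversely, every intransitive rule, including the nearest-pair rule on a line, generates populations whose answers to triplets of distinct items are pure noise, while their answers on four items take $\Omega(n)$ uniformly drawn baskets to learn. If noisy 3-XOR is hard, the same condition decides whether the triplet probabilities themselves can be learned efficiently from $O(n)$ uniform samples.**

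***Index Terms*—Odd-one-out Problem, Representation Learning, Heterogeneous Users, Sample Complexity.**

## I. Introduction

People organize the same objects in different ways. One viewer groups films by genre, another by period, and a third simply ranks them. The odd-one-out task probes these views with a very small question: three items are shown, and one is selected. A click on one of three advertisements has the same form. In both settings, the answers of many people are commonly pooled without their identities.

Methods such as SPoSE [2] and VICE [3] turn pooled answers into item features. Alves and Ledent [1] introduced CARE, which learns the features together with a context-dependent selection function. They bound its generalization error by counting parameters, and they observe that the features carry item-level information although neither user IDs nor item labels are available. They leave groups of more than three items open.

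A generalization bound concerns the next triplet. The hope behind this line of work is larger: that triplets reveal *the attributes of the items to which people respond*. Pooling puts this in doubt, because the effects of an attribute on different people may cancel. The attribute would then be missing from any representation learned from triplets, and could still influence a selection among four items.

In this paper, we determine exactly which families of deterministic selection rules allow such a cancellation. The criterion is the following: if $z$ is the odd one next to $a,b$ and also next to $b,c$, then it is the odd one next to $a,c$.

Our results, for baskets with independently drawn items, are as follows:

- we prove that if individual participants satisfy the criterion, exactly or up to a small violation rate, then features learned from $O(n)$ triplets are sufficient for baskets of any fixed size, and the number of larger baskets needed does not depend on $n$;
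- we prove that a rule with a single violation generates populations that imitate every context effect on finitely many item categories, at reduced strength, and populations that hide an attribute from triplets completely;
- we deduce a dichotomy for all families of rules, which extends to efficient learning of the triplet task under a standard hardness assumption;
- for click data from users with rankings, we show that the features linearly encode the mean ratings of every sufficiently large user segment.

## II. Related Works

**Learning from triplets:** Recovery guarantees for ordinal embedding assume one configuration of points shared by all participants [4], [5]. Guarantees for hierarchies likewise concern a single tree [6], [7]. The bound in [1] allows any distribution of answers, but addresses neither optimization nor other tasks. Here, each participant may have a different geometry or tree.

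**Choice models:** The closest positive result is that of Cherapanamjeri et al. [8], who show that best-of-three choices identify a correlated probit model, whereas pairs do not. For general random utility models, Chierichetti et al. fit a model given the choice distributions on all baskets of a fixed size [9]. They also show that inferring the choices on every basket from smaller baskets alone requires size about $\sqrt n$ [10]. We make no parametric assumption. We avoid this obstruction by considering random baskets and allowing a bounded number of them as training data.

**Self-supervised learning:** Transfer guarantees for contrastive features rely on assumptions linking the two tasks, such as redundancy of views [11] or labels that respect an augmentation graph [12]. To our knowledge, no necessary and sufficient condition was known for features learned from triplets.

**Techniques:** Known efficient algorithms for general third-order tensor completion need about $n^{3/2}$ samples, a barrier tied to 3-XOR [13]. Yu and Xi [14] avoid it, under rank and nondegeneracy assumptions, by averaging out one mode. We use the same averaging, and estimate the resulting matrix through Grothendieck's inequality as in [15], [16]. Transitivity is a classical property of the triples of a rooted tree [17]. Our structural result parallels the role of the pentagon in edge colorings where every triangle has exactly two colors [18]. The imitation theorem is in the spirit of McGarvey's theorem on majority relations [19], and our last estimation step is convex aggregation [20].

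## III. Model and properties

### A. Rules, populations and baskets

**Rules:** A *rule* $h$ on a finite set $X$ selects one element from each three-element subset. We write $ab|c$ when $c$ is selected from $\{a,b,c\}$. The rule is **transitive** if, for all distinct $a,b,c,z$,

$$ab|z\ \text{ and }\ bc|z\quad\Longrightarrow\quad ac|z. \tag{1}$$

Selecting the highest item of a ranking is transitive. So is selecting the item that branches off first in a rooted binary tree.

The *nearest-pair rule* selects the item outside the closest pair. In Euclidean space it is the prediction of CARE when the context vector is the centroid. It violates (1) on the line, at $(z,a,b,c)=(0,5,9,16)$.

**Twins:** A participant may perceive several items as identical. Given a map $\pi:Y\to X$, define a random rule $\pi^*h$ on $Y$ as follows. If three elements have distinct images, follow $h$. If exactly two have the same image, select the third. If all have the same image, select the highest in one uniformly random ranking of $Y$.

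Accordingly, let $h(a,b;c)$ be the indicator of $ab|c$ for distinct arguments, and for $a\ne c$ set

$$h(a,a;c)=1,\qquad h(a,c;a)=h(c,a;a)=0,\qquad h(a,a;a)=\tfrac13 .$$

**Populations:** Let $E$ be a set of $n$ items. A *population* $\mu$ is a distribution over rules on $E$. Its triplet probabilities are $T_\mu(a,b;c)=\mathbb E_{h\sim\mu}h(a,b;c)$. Random utility models without ties are precisely the populations of ranking rules.

A population is *generated by* a family $\mathcal F$ of rules if it is the law of $\pi^*h$ for a random pair $(h,\pi)$, where $h\in\mathcal F$ and $\pi$ maps $E$ to the domain of $h$. Thus $\pi$ is the participant's personal representation of the items, and $h$ is the way it is used.

**Baskets and questions:** A basket $\mathbf a=(a_1,\dots,a_K)$ consists of independent draws from a known distribution $\nu$ on $E$, which we may take to have full support. Viewing $\mathbf a$ as a map $[K]\to E$, we obtain a rule $\mathbf a^*h$ on its positions. In particular, repeated items are treated as twins.

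A *$K$-question* is a function $F$ from rules on $[K]$ to $[0,1]$. We write

$$F_h(\mathbf a)=\mathbb E\,F(\mathbf a^*h),\qquad F_\mu=\mathbb E_{h\sim\mu}F_h,$$

where the first expectation is over the tie-breaking ranking. The main example is the *odd one out of $K$*: the indicator that position $K$ is selected in every triplet containing it. For rankings and distinct items, this is a click on the best of $K$ items.

A *triplet observation* is a basket of size three together with the selected position. A *labelled basket* is a pair $(\mathbf a,F(\mathbf a^*h))$. Every observation uses a fresh, unobserved $h\sim\mu$. Norms of functions are in $L^2(\nu^K)$, and the *error* of a learner is $\mathbb E\|\widehat F-F_\mu\|^2$.

Finally, the *violation rate* $\tau$ is the probability that $h\sim\mu$ and $(a,b,c,z)\sim\nu^4$ give four distinct items violating (1).

### B. On the sufficiency of triplet based features

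Our main result is the following dichotomy.

**Theorem 3.1:** Let $\mathcal F$ be any family of rules, and let $\nu$ be uniform. The following are equivalent, where each guarantee must hold for all large $n$ and all populations generated by $\mathcal F$.

**(a)** Every rule in $\mathcal F$ is transitive.

**(b)** For every question $F$ and every $\varepsilon>0$, error $\varepsilon$ is achievable from exact knowledge of $T_\mu$ and $o(n)$ labelled baskets.

**(c)** For every question $F$ and every $\varepsilon>0$, error $\varepsilon$ is achievable in time polynomial in $n$ from $O(n)$ triplet observations and $O(1)$ labelled baskets.

Under the hypothesis below, they are also equivalent to:

**(d)** For every $\varepsilon>0$, the function $T_\mu$ can be learned to error $\varepsilon$ in polynomial time from $O(n)$ triplet observations.

The hypothesis is a weak form of the usual conjectures on noisy 3-XOR [13], [21], [22]. For $x\in\{\pm1\}^m$, an *equation of bias $\vartheta$* consists of uniform indices $i,j,k$ and a sign with conditional mean $\vartheta x_ix_jx_k$. We assume that for no constant $\vartheta\in(0,1)$ can a polynomial-time algorithm, given $O(m)$ independent equations, predict $x_ix_jx_k$ on fresh indices with probability $0.9$ for every $x$.

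The two sides of the dichotomy follow from stronger statements. The first applies to every population. Write $\Phi(\mathbf a)=\phi(a_1)\otimes\dots\otimes\phi(a_K)$.

**Theorem 3.2:** There is an absolute constant $C$ with the following property. Let $\nu$ be known, let $\mu$ have violation rate $\tau$, and let $\lambda,\beta\in(0,1)$. From $N\ge C(n+\log(1/\beta))/\lambda^6$ triplet observations, a polynomial-time algorithm computes features $\phi:E\to\mathbb R^d$ with orthonormal coordinates and $d\le 1+4/\lambda^2$ such that:

**(i)** With probability at least $1-\beta$, simultaneously for all $K\ge3$ and all $K$-questions $F$,

$$\min_{\Theta}\big\|F_\mu-\langle\Theta,\Phi\rangle\big\|^2\le CK^5\big(\lambda+\tau^{1/6}\big)^{1/2}. \tag{2}$$

**(ii)** Given $\phi$, $F$ and $\varepsilon\in(0,1)$, one can compute from $O(K^6d^3/\varepsilon^5)$ labelled baskets a predictor whose error exceeds this minimum by at most $\varepsilon$. Apart from sampling items and reading their features, this takes time $\exp(\mathrm{poly}(Kd/\varepsilon))$.

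Take $\lambda$ to be a small multiple of $\varepsilon^2/K^{10}$. If $\tau\le\lambda^6$, then the dimension, the number of triplets per item and the total number of larger baskets are all polynomial in $K/\varepsilon$. The number of distinct participants plays no role.

For the second statement, a *table* on a finite set $\Sigma$ of categories is a function $U:\Sigma^3\to\mathbb R$ with

$$U(r,s;t)=U(s,r;t),\qquad U(r,s;t)+U(s,t;r)+U(t,r;s)=0 .$$

Every selection mechanism that depends only on the three categories, and not on their order, deviates from uniform guessing by a table.

**Theorem 3.3:** Let $h$ be an intransitive rule and $U$ a table on $\Sigma$. There is $\theta_0>0$ such that, for every $0<\theta\le\theta_0$, every $E$ and every $\sigma:E\to\Sigma$, some population generated by $\{h\}$ satisfies

$$T_\mu(a,b;c)=\tfrac13+\theta\,U(\sigma(a),\sigma(b);\sigma(c))\qquad\text{for all distinct }a,b,c .$$

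*Proofs of Theorems 3.1–3.3:* See Appendix.

**Remarks:**

1) The features are the constant function and the leading eigenfunctions of an estimate of $G(a,b)=\mathbb E_{c\sim\nu}T_\mu(a,b;c)$. This is the probability that $a$ and $b$ are left together when a third item is drawn at random.

2) For fixed $K$, the procedure in (ii) can be replaced by the average of $Y\Phi(\mathbf a)$ over $M$ labelled baskets $(\mathbf a,Y)$. Its excess error is at most $\mathbb E|\Phi|^2/M=d^K/M$, so the running time is then polynomial in $1/\varepsilon$ too.

3) Some larger baskets are necessary, even for rankings. Split the items into four equal blocks, each ranked contiguously. Let the set of blocks above the first block be a uniform subset of even size in one population, and of odd size in another. Make all remaining orders uniform. The triplet probabilities agree, but the first block is on top with probability $1/4$ in one population and $0$ in the other.

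## IV. Interpretability

### A. Item features

The experiments in [1] suggest that triplets recover information usually obtained from identified users. For click data, this can be proved.

**Corollary 4.1:** Suppose that each user $u$ selects the highest item of a personal ranking, and has ratings $R_u:E\to[0,1]$ that never rate a lower item above a higher one. With probability at least $1-\beta$, the features of Theorem 3.2 have the following property. For every set $S$ of users with probability $p>0$,

$$\min_{w\in\mathbb R^d}\big\|\,\mathbb E[R_u\mid u\in S]-\langle w,\phi\rangle\big\|\le 9(\lambda/p)^{1/4}.$$

*Proof:* See Appendix.

The algorithm sees no ratings, identities or segments, and one feature map serves all segments.

### B. Context effects

Proposition A.2 shows that every transitive rule is organized by a tree of clusters with at most five children per node. Five can occur: on $\mathbb Z_5$, let $ab|c$ when $a+b=2c$. For nearest-pair rules with distinct dissimilarities, the tree is binary. Within that class, our criterion therefore says exactly that each participant answers according to a taxonomy.

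Theorem 3.3 calls for care in interpreting a learned context function. Every pattern on finitely many categories arises, at some strength, from participants who each place the items on a line and leave out the closest pair. This concerns heterogeneous populations in the worst case, and does not conflict with recovery of a single shared geometry.

## V. Conclusion

We have characterized the families of deterministic rules for which anonymous triplets always provide sufficient item features. Under transitivity, the entire dependence on the catalog size can be paid for with triplets, and larger groups require only a bounded amount of further data. Without it, even unlimited triplet data can leave a linear cost. We have not optimized the exponents, and the strength $\theta_0$ may be small. Sharp rates, and baskets whose composition depends on the user, remain open.

## APPENDIX

We begin with two known tools. For a real matrix $B$, let

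$$\|B\|_{\infty\to1}=\max_{f,g\in[-1,1]^n}f^\top Bg,\qquad \|B\|_*=\max_{|u_a|=|v_b|=1}\sum_{a,b}B_{ab}\langle u_a,v_b\rangle .$$

**Proposition A.1:**

1) (Grothendieck's inequality; see [16].) We have $\|B\|_{\infty\to1}\le\|B\|_*\le2\|B\|_{\infty\to1}$, and $\|B\|_*$ is the value of a semidefinite program of polynomial size.

2) (Median of means; see [23].) The mean of a variable with variance at most one can be estimated within $\varepsilon$, with probability $1-\beta$, from $O(\varepsilon^{-2}\log(2/\beta))$ independent samples.

### The structure of transitive rules

Let $h$ be transitive on $X$. For each $c$, the relation "$a=b$ or $ab|c$" is an equivalence relation on $X\setminus\{c\}$. We call its equivalence classes the *classes of $c$*.

A nonempty set $C$ is a *cluster* if $ab|c$ for all distinct $a,b\in C$ and all $c\notin C$. The set $X$ and all singletons are clusters. The *children* of a cluster are its maximal proper subclusters.

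**Proposition A.2:** For a transitive rule:

1) any two clusters are nested or disjoint;
2) every class is a cluster or a union of two clusters;
3) every cluster has at most five children.

If the rule is also a nearest-pair rule with distinct dissimilarities, every cluster that is not a singleton has two children.

*Proof A.3 (Proof of Proposition A.2):* For 1), points $a\in C\cap C'$, $b\in C\setminus C'$ and $c\in C'\setminus C$ would give both $ab|c$ and $ac|b$.

For 2), let $A$ be a class of $c$ and take $z\notin A\cup\{c\}$. No $a\in A$ satisfies $az|c$, so $A$ is the disjoint union of

$$A_1=\{a\in A:cz|a\},\qquad A_2=\{a\in A:ca|z\}.$$

If $a\in A_1$ and $b\in A\setminus\{a\}$, then $bz|a$ is impossible. Together with $cz|a$ it would give $bc|a$, whereas $ab|c$. Hence $z$ is selected against every pair in $A_1$. By (1), it is also selected against every pair in $A_2$. For $a\in A_1$ and $b\in A_2$, the selection $ab|z$ would combine with $cb|z$ to give $ca|z$, which is false. Therefore

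$$az|b\qquad(a\in A_1,\ b\in A_2). \tag{3}$$

By (3) and (1), each point of $A_2$ is selected against every pair in $A_1$. Next take $a\in A_1$ and distinct $b,b'\in A_2$. If $ab'|b$, then (3) gives $b'z|b$, contradicting $bb'|z$. The selection $ab|b'$ is excluded in the same way, so $bb'|a$.

Consequently, if $z$ *splits* $A$, meaning that $A_1$ and $A_2$ are nonempty, these sets are clusters of the restriction of $h$ to $A$. By 1), that restriction has at most one partition into two clusters. So all splitting points induce the same partition.

If no point splits $A$, then $A$ is a cluster. Otherwise, we have shown that every point outside either part is selected against every pair in that part. Both parts are then clusters of $h$.

For 3), first observe:

$$\text{if $c$ lies in a cluster $D$, no class of $c$ meets both $D$ and $X\setminus D$.} \tag{4}$$

Indeed, $xc|y$ whenever $x\in D\setminus\{c\}$ and $y\notin D$.

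Let $D$ have children $B_1,\dots,B_k$, which partition it, and choose $b_i\in B_i$. Applying (4) to $D$ and $B_i$ shows that $D\setminus B_i$ is a union of classes of $b_i$. Each of these classes is a union of children, and by 2) it contains at most two children. Thus $b_i$ is selected in at most $(k-1)/2$ triplets of representatives. Hence $\binom k3\le k(k-1)/2$, that is, $k\le5$.

Finally, suppose that the rule is a nearest-pair rule and $k\ge3$. Let $b_1,b_2$ be the closest representatives, so that $b_1b_2|b_l$ for all $l\ge3$. Any $x\in B_l$ shares its class with $b_l$, both among the classes of $b_1$ and among those of $b_2$. So neither $b_1$ nor $b_2$ is selected from $\{b_1,b_2,x\}$, and $b_1b_2|x$. It follows that $B_1\cup B_2$ is a proper subcluster of $D$, contradicting maximality. ∎

The next inequality is what prevents cancellation. Given a probability distribution $\nu$ on $X$, possibly with zero weights, and $f:X\to\mathbb R$, write

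$$f(A)=\sum_{a\in A}\nu(a)f(a),\qquad \mathcal E_{h,\nu}(f)=\mathbb E_{a,b,c\sim\nu}\,f(a)f(b)h(a,b;c).$$

**Proposition A.4:** If $h$ is transitive, then $\mathcal E_{h,\nu}(f)\ge0$. Moreover, for every cluster $C$ and every $\gamma>0$,

$$|f(C)|\le|f(X)|+3\sqrt\gamma\,\|f\|+6\sqrt{\mathcal E_{h,\nu}(f)/\gamma}. \tag{5}$$

*Proof A.5 (Proof of Proposition A.4):* By definition,

$$\mathcal E_{h,\nu}(f)=\sum_c\nu(c)\Big[\tfrac13f(\{c\})^2+\sum_{A\text{ class of }c}f(A)^2\Big]\ge0 .$$

Put $\rho=\sqrt\gamma\|f\|$ and $\eta=\sqrt{\mathcal E_{h,\nu}(f)/\gamma}$. By Cauchy–Schwarz, a set $Z$ of mass at most $j\gamma$ has $|f(Z)|\le\sqrt j\rho$. Call $c$ *quiet* if $\sum_Af(A)^2\le\eta^2$, with the sum over the classes of $c$. Every set of mass at least $\gamma$ contains a quiet point.

We may assume $\nu(C)\ge\gamma$. Let $B\supseteq C$ be the largest cluster with $\nu(B\setminus C)<\gamma$, so that $|f(C)|\le|f(B)|+\rho$. If $B=X$, we are done. Otherwise $B$ is a child of a cluster $D$. Call a child of $D$ *heavy* if its mass is at least $\gamma$. In particular, $B$ is heavy.

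Suppose first that no other child is heavy. Then $\gamma\le\nu(D\setminus C)<5\gamma$. Choose a quiet $c\in D\setminus C$. One class $A$ of $c$ contains $C$, and $A\subseteq D$ by (4). Hence $|f(C)|\le\eta+\sqrt5\rho$.

Suppose now that the heavy children are $B=B_1,\dots,B_j$ with $j\ge2$. Choose a quiet $c_i\in B_i$ for each $i$. The set $D\setminus B_i$ is a union of at most four classes of $c_i$, so

$$|f(D)-f(B_i)|\le2\eta\qquad(i\le j).$$

The remaining children have total mass at most $3\gamma$. Summing over $i$ gives $(j-1)|f(D)|\le2j\eta+\sqrt3\rho$. Thus $|f(D)|\le4\eta+\sqrt3\rho$ and $|f(B)|\le6\eta+\sqrt3\rho$, which proves (5). ∎

### From triplets to all questions

Regard $G$ as the operator $(Gf)(a)=\mathbb E_bG(a,b)f(b)$ on $L^2(\nu)$. Then $\langle f,Gf\rangle=\mathbb E_{h\sim\mu}\mathcal E_{h,\nu}(f)$.

**Proposition A.6:** Let $\mu$ have violation rate $\tau$. Let $V\subseteq L^2(\nu)$ be a subspace containing the constants, with orthogonal projection $P$. Suppose that, for some $\lambda>0$,

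$$\langle f,Gf\rangle\le\lambda\|f\|^2\qquad\text{for all }f\perp V. \tag{6}$$

Then every $K$-question satisfies $\|F_\mu-P^{\otimes K}F_\mu\|^2\le1600K^5(\lambda+\tau^{1/6})^{1/2}$.

*Proof A.7 (Proof of Proposition A.6):* Let $Q=I-P$, and let $Q_k$ denote $Q$ acting on position $k$. These projections commute, so

$$\|F_\mu-P^{\otimes K}F_\mu\|^2\le\sum_k\|Q_kF_\mu\|^2 .$$

We bound the first term; the others are treated identically. Fix a context $\mathbf b=(a_2,\dots,a_K)$.

**Claim:** Suppose that $X\subseteq E$ contains the context and that $h$ is transitive on $X$. Then, on $X$, we have $F_h(\cdot,\mathbf b)=\sum_{C\in\mathcal C}\alpha_C1_C$, where $\mathcal C$ consists of at most $2K^2$ clusters of $h|_X$ and $|\alpha_C|\le1$.

*Proof of Claim:* For distinct context items $b,c$, let $A(b,c)$ be the class of $c$ containing $b$. For $x$ outside the context, the selection from $\{x,b,c\}$ is $c$ if $x\in A(b,c)$, is $b$ if $x\in A(c,b)$, and is $x$ otherwise.

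Let $\mathcal C$ consist of $X$, the singletons of the context items, and the one or two clusters forming each $A(b,c)$. Then $F_h(x,\mathbf b)$ depends only on the smallest $C\in\mathcal C$ containing $x$. Call its value $v(C)\in[0,1]$, and put $v(C)=0$ if there is no such $x$. Take $\alpha_X=v(X)$ and otherwise $\alpha_C=v(C)-v(C')$, where $C'$ is the smallest member of $\mathcal C$ strictly containing $C$. The sum telescopes, which proves the Claim.

Let $g=F_\mu(\cdot,\mathbf b)$. We may assume $Qg\ne0$, and we set $f=Qg/\|Qg\|$. This function has mean zero and norm one.

Independently draw $h\sim\mu$ and $z_1,\dots,z_s\sim\nu$. Let $\nu_s$ be the empirical distribution of the $z_i$, and let $X$ consist of the $z_i$ and the context. Let $\mathcal G$ be the event that $h$ is transitive on $X$, and put $p(\mathbf b)=\mathbb P(\mathcal G^c)$. The variable

$$Z=\frac1s\sum_if(z_i)F_h(z_i,\mathbf b)$$

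satisfies $\mathbb EZ=\langle f,g\rangle=\|Qg\|$ and $\mathbb EZ^2\le1$. In particular, $\mathbb E[Z1_{\mathcal G^c}]\le\sqrt{p(\mathbf b)}$.

The quantity $\mathcal E_{h,\nu_s}(f)$ is the average of the $s^3$ terms $f(z_i)f(z_j)h(z_i,z_j;z_k)$. At most $3s^2$ terms have a repeated index, and each has expected absolute value at most one. Every other term has mean $\langle f,Gf\rangle\le\lambda$ and second moment at most one. Therefore

$$\mathbb E\big[\mathcal E_{h,\nu_s}(f)1_{\mathcal G}\big]\le\omega(\mathbf b):=\lambda+\frac3s+\sqrt{p(\mathbf b)} .$$

On $\mathcal G$, apply the Claim, and then (5) with weights $\nu_s$ and $\gamma=\sqrt{\omega(\mathbf b)}$. The empirical mean of $f$ has second moment $1/s$, and its empirical norm has expectation at most one. Jensen's inequality gives

$$\|Qg\|\le\sqrt{p(\mathbf b)}+2K^2\big(s^{-1/2}+9\,\omega(\mathbf b)^{1/4}\big)\le21K^2\omega(\mathbf b)^{1/4}.$$

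Now draw the context from $\nu^{K-1}$. A union bound over ordered quadruples gives $\mathbb E\,p(\mathbf b)\le(s+K)^4\tau$. Consequently,

$$\|Q_1F_\mu\|^2\le441K^4\big(\lambda+3/s+(s+K)^2\sqrt\tau\big)^{1/2}.$$

If $\tau=0$, let $s\to\infty$. If $\tau>0$ and $K\le\tau^{-1/6}$, take $s=\lceil\tau^{-1/6}\rceil$, which bounds the bracket by $\lambda+12\tau^{1/6}$. In the remaining case the claimed bound exceeds one and is trivial. ∎

*Proof A.8 (Proof of Theorem 3.2):* **Part (i).** Let $W_{ab}$ be the fraction of observations whose first two items are $a,b$ and whose third position is selected. With $D=\mathrm{diag}(\nu)$, we have $\mathbb EW=DGD$. Put $\delta=\lambda^3/32$. Hoeffding's inequality and a union bound over the $4^n$ pairs of sign vectors give

$$\|W-DGD\|_{\infty\to1}\le\delta$$

with probability at least $1-\beta$. We work on this event.

By semidefinite programming, minimize $\|W-D\widehat GD\|_*$ to additive accuracy $\delta$ over symmetric matrices $\widehat G$ with entries in $[0,1]$. Since $G$ is feasible, Proposition A.1 shows that the value attained is at most $3\delta$. Hence $\Delta=\widehat G-G$ satisfies $\|D\Delta D\|_{\infty\to1}\le4\delta$.

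Let $f$ be a unit eigenfunction of $\Delta$ on $L^2(\nu)$, with eigenvalue $t$. The entries of $\Delta$ lie in $[-1,1]$, so $|tf(a)|\le1$ for every $a$. Thus

$$|t|^3=|\langle tf,\Delta(tf)\rangle|\le4\delta,$$

and $\Delta$ has operator norm at most $\lambda/2$.

Let $V$ be spanned by the constants and the eigenfunctions of $\widehat G$ with eigenvalue above $\lambda/2$. Let the coordinates of $\phi$ be an orthonormal basis of $V$. The squared eigenvalues of $\widehat G$ sum to at most one, so $d\le1+4/\lambda^2$. Condition (6) holds, and Proposition A.6 gives (2).

**Part (ii).** Put $\Theta(h)=\mathbb E_{\mathbf a}F_h(\mathbf a)\Phi(\mathbf a)$ and $\Theta^\star=\mathbb E_h\Theta(h)$. Both have Euclidean norm at most one, by Bessel's inequality. The excess error of the predictor $\langle\Theta,\Phi\rangle$ is $|\Theta-\Theta^\star|^2$.

Let $s=\lceil8Kd/\varepsilon\rceil$. The learner draws independent unlabelled items $z_{k,i}\sim\nu$ for $(k,i)\in[K]\times[s]$. For a rule $g$ on $[K]\times[s]$ and $\mathbf i\in[s]^K$, let $g_{\mathbf i}$ be its restriction to $(1,i_1),\dots,(K,i_K)$. Let $\Theta_g$ be the projection onto the unit ball of

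$$s^{-K}\sum_{\mathbf i\in[s]^K}F(g_{\mathbf i})\,\phi(z_{1,i_1})\otimes\dots\otimes\phi(z_{K,i_K}). \tag{7}$$

There are at most $3^{(Ks)^3}$ rules $g$. We show that $\Theta^\star$ is close to the convex hull of the $\Theta_g$.

Fix $h$ and take $g=z^*h$, breaking ties by independent uniform numbers attached to the positions. Each summand of (7) has mean $\Theta(h)$. Consider two summands whose indices agree exactly on $I\subseteq[K]$. They are independent and identically distributed given the items and numbers at the shared positions. By Bessel's inequality in the other positions, their conditional mean has squared norm at most $\prod_{k\in I}|\phi(z_{k,i_k})|^2$. This product has expectation $d^{|I|}$.

The expected inner product of the two centered summands is therefore at most $d^{|I|}$, and it is zero if $I=\emptyset$. The fraction of pairs with agreement set $I$ is at most $s^{-|I|}$. Projection onto the unit ball does not increase the distance to $\Theta(h)$, so

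$$\mathbb E|\Theta_{z^*h}-\Theta(h)|^2\le(1+d/s)^K-1\le\varepsilon/4 .$$

Average over $h$ and the tie-breaking numbers. By Jensen's inequality, the expected squared distance from $\Theta^\star$ to the convex hull is at most $\varepsilon/4$.

For a labelled basket $(\mathbf a,Y)$, the variable $Y\langle\Theta_g,\Phi(\mathbf a)\rangle$ has mean $\langle\Theta_g,\Theta^\star\rangle$ and second moment at most one. Put $\varepsilon'=\varepsilon/12$. By Proposition A.1 and a union bound, $O((Ks)^3/\varepsilon^2)$ baskets give estimates $m_g$ of all these means within $\varepsilon'$, with probability $1-\varepsilon'$.

Minimize $|\sum_gw_g\Theta_g|^2-2\sum_gw_gm_g$ over probability vectors $w$, to accuracy $\varepsilon'$. When the estimates are accurate, this objective differs from $|\sum_gw_g\Theta_g-\Theta^\star|^2-|\Theta^\star|^2$ by at most $2\varepsilon'$. Otherwise, the excess error is still at most $4$. The expected excess error is thus at most $\varepsilon/4+5\varepsilon'+4\varepsilon'=\varepsilon$. The number of rules and the size $d^K$ of the tensors give the stated running time. ∎

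*Proof A.9 (Proof of Corollary 4.1):* Work on the event (6), and take a unit $f\perp V$. Let $h_u$ be the rule of user $u$. Every nonempty set $\{R_u\le t\}$ is a cluster of $h_u$, and $R_u=1-\int_0^11_{\{R_u\le t\}}\,dt$. By (5),

$$|\langle f,R_u\rangle|\le3\sqrt\gamma+6\sqrt{\mathcal E_{h_u,\nu}(f)/\gamma}.$$

The quantities $\mathcal E_{h_u,\nu}(f)$ are nonnegative with mean at most $\lambda$. Their mean over $S$ is therefore at most $\lambda/p$. Average over $S$, take $\gamma=\sqrt{\lambda/p}$, and maximize over $f$. ∎

### Intransitive rules

*Proof A.10 (Proof of Theorem 3.3):* Let $X$ be the domain of $h$. Extend $h(\cdot,\cdot\,;\cdot)$ trilinearly to $\mathbb R^X$, with standard basis $(e_x)$. The three selection probabilities always sum to one. Hence, whenever the entries of $v$ sum to zero,

$$h(v,p;v)=h(p,v;v)=-\tfrac12h(v,v;p)\qquad\text{for all }p\in\mathbb R^X. \tag{8}$$

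Let $a,b,c,z$ violate (1), and put $v_+=e_a-e_b$ and $v_-=e_a-2e_b+e_c$. Direct evaluation gives

$$h(v_+,v_+;e_a)=\tfrac43,\qquad h(v_+,v_+;e_z)=0,\qquad h(v_-,v_-;e_z)=-2. \tag{9}$$

Let $A$ be a $\Sigma\times X$ matrix whose rows $A_r$ are probability vectors. Draw $\pi(e)$ from $A_{\sigma(e)}$, independently for each item $e$, and use the rule $\pi^*h$. On distinct items, the selection probabilities exceed $1/3$ by the table

$$U_A(r,s;t)=h(A_r,A_s;A_t)-\tfrac13 .$$

Mixing such populations gives convex combinations of these tables. It therefore suffices to show that $0$ is an interior point of their convex hull, within the space of tables.

Otherwise, there is a nonzero table $L$ such that the polynomial $\Psi(A)=\langle L,U_A\rangle$ is nonnegative for all such $A$. Its degree is at most three.

Let $p$ be a probability vector with positive entries, and let $A^p$ have all rows equal to $p$. By symmetry $U_{A^p}=0$, so $A^p$ is an interior minimum of $\Psi$. Expand $\Psi(A^p+H)$ over matrices $H$ with zero row sums. The linear term vanishes, and the quadratic term $B_p(H)$ is positive semidefinite. For $H=w\otimes v$, where the entries of $v$ sum to zero, (8) gives

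$$B_p(w\otimes v)=h(v,v;p)\,q(w),\qquad q(w)=\sum_{r,s,t}L(r,s;t)\Big(w_rw_s-\frac{w_rw_t+w_sw_t}2\Big).$$

The form $q$ depends on neither $p$ nor $v$. By (9), the factor $h(v,v;p)$ is positive for $v=v_+$ and $p$ near $e_a$, and negative for $v=v_-$ and $p$ near $e_z$. Hence $q=0$.

A positive semidefinite form that vanishes on a spanning set is zero, so $B_p=0$. Only the cubic term remains. It is odd and nonnegative near the origin, so it also vanishes:

$$\sum_{r,s,t}L(r,s;t)\,h(H_r,H_s;H_t)=0\qquad\text{for all $H$ with zero row sums.}$$

Put $v'=e_a-e_z$, so that $h(v_+,v_+;v')=4/3$. For arbitrary $w_1,w_2,w_3\in\mathbb R^\Sigma$, substitute

$$H=(t_1w_1+t_2w_2)\otimes v_++t_3\,w_3\otimes v',$$

and extend $L$ trilinearly. By (8), the coefficient of $t_1t_2t_3$ is

$$\tfrac83\Big[L(w_1,w_2;w_3)-\tfrac12L(w_2,w_3;w_1)-\tfrac12L(w_3,w_1;w_2)\Big]=4L(w_1,w_2;w_3),$$

where the equality holds because $L$ is a table. Thus $L=0$, a contradiction. ∎

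We can now prove the main theorem.

*Proof A.11 (Proof of Theorem 3.1):*

**(a) implies (c).** If $h$ is transitive, so is every realization of $\pi^*h$. Indeed, the classes of $z$ are the nonempty preimages of the classes of $\pi(z)$, the set of twins ranked below $z$ (if nonempty), and the singletons of the other twins. Every population generated by $\mathcal F$ therefore has $\tau=0$. Apply Theorem 3.2 with sufficiently small constant parameters, and clip the predictions to $[0,1]$.

**(c) implies (b) and (d).** Triplet observations can be simulated from $T_\mu$. Also, $T_\mu=F_\mu$ for the 3-question that asks whether position three is selected.

For the remaining implications, suppose that some $h\in\mathcal F$ is intransitive.

**(b) fails.** Take $\Sigma=\{\pm1\}$, and let $F$ be the odd one out of four. Identify two points in the domain of $h$ with the signs $\xi=\pm1$. On these points,

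$$h(\xi_1,\xi_2;\xi_3)=\tfrac13+U_0(\xi_1,\xi_2;\xi_3),\qquad U_0=\tfrac16(2\xi_1\xi_2-\xi_1\xi_3-\xi_2\xi_3).$$

For four distinct items with images $\xi_1,\dots,\xi_4$, the mean of $F$ is $1$ if $\xi_1=\xi_2=\xi_3\ne\xi_4$. It is $1/4$ if all four signs agree, and $0$ otherwise. Its Fourier coefficient on $\xi_1\xi_2\xi_3\xi_4$ is therefore $-3/32$.

Given $\sigma:E\to\{\pm1\}$, let $\mu_t$ be the population in which each item $e$ independently receives a sign of mean $t\sigma(e)$. Its triplet table is $t^2U_0$. On four distinct items, $F_{\mu_t}$ is a function of their categories, with top Fourier coefficient $-3t^4/32$. Hence $\mu_{1/2}$ and $\frac14\mu_1+\frac34\mu_0$ have the same table $U_0/4$ but different top coefficients.

Proof A.10 supplies a population with table $-\theta U_0/4$ for some $\theta>0$. In it, too, the law of the answers on distinct items depends only on their categories. Mix it with each of the two populations above, giving it weight $1/(1+\theta)$. Both mixtures answer every triplet of distinct items uniformly, and at least one has a top coefficient $\alpha\ne0$. Choose that one. Neither this choice nor $\alpha$ depends on $n$ or $\sigma$.

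Draw $\sigma$ uniformly. The function $T_\mu$ does not depend on $\sigma$. Any $n/8$ labelled baskets contain at most $n/2$ items, and their answers are independent of the categories of all other items.

For $n\ge24$, a test basket has distinct items and an unseen first item with probability at least $1/2-6/n\ge1/4$. Given the data and all other categories, the category of that item is still uniform. The resulting conditional variance of $F_\mu$, averaged over the other three categories, is at least $\alpha^2$ by Parseval's identity. Every learner therefore has error at least $\alpha^2/4$ for some $\sigma$.

**(d) fails under the hypothesis.** Given $x\in\{\pm1\}^m$, let $E=\{1,2,3\}\times[m]$, and give item $(j,i)$ the category $(j,x_i)$. Call a triplet *mixed* if its three first coordinates are distinct, and let $\chi$ be the product of its three signs. On mixed triplets, let the table $U$ assign $\chi$, $-\chi$ and $0$ to the selection of the item with first coordinate $1$, $2$ and $3$, respectively. Let $U$ vanish elsewhere. Theorem 3.3 realizes $1/3+\theta U$ for a constant $\theta\in(0,1/3)$.

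Observations from this population can be simulated using equations of bias $3\theta$. First draw the three first coordinates. If they are not distinct, the law of the observation does not depend on $x$ and can be sampled directly. Otherwise, take the indices from a fresh equation. With probability $1/3$, select the item with first coordinate $3$. With the remaining probability, select the item with first coordinate $1$ if the equation's sign is positive, and the one with first coordinate $2$ if it is negative. The three probabilities are $1/3+\theta\chi$, $1/3-\theta\chi$ and $1/3$, as required.

Suppose that (d) gives an estimate $\widehat T$ with error at most $\theta^2/270$. Predict $x_ix_jx_k$ by the sign of

$$\widehat T\big((2,j),(3,k);(1,i)\big)-\tfrac13 .$$

Triplets of this form have total mass $1/27$, and each wrong prediction has squared error at least $\theta^2$. The prediction is thus correct with probability at least $0.9$. It uses polynomial time and $O(m)$ equations, contradicting the hypothesis. ∎
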